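# Uniform Quasi-Concavity and Exact Representability of Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint probabilistic constraint $\mathbb P(Tx\le b)\ge p$ with a normally distributed matrix is considered. The question is when it can be rewritten exactly by finitely many polynomial and exponential constraints, with auxiliary variables allowed. This includes second-order cone, semidefinite and exponential cone formulations. Suppose that $T$ has at least two rows and two columns, the rows are independent and nondegenerate, $b>0$ and $1/2\le p<1$. It is shown that such a formulation exists if and only if the probability functions of the rows are uniformly quasi-concave, and then one second-order cone constraint suffices. A similar criterion is given for nondegenerate dependent rows, and a necessary condition for singular distributions. The proofs rest on a Liouville-type theorem for the multivariate normal distribution function at positive arguments.

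## 1 Introduction

We consider the stochastic programming problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=\mathbb P(Tx\le b)\ge p, \tag{1.1}$$

where $T$ is an $r\times n$ matrix with jointly normal entries. Its $i$-th row $T_i$ has mean vector $\mu_i$ and covariance matrix $C_i$. Let

$$M_p=\{x\mid h(x)\ge p\},\qquad h_i(x)=\mathbb P(T_ix\le b_i).$$

For $r=1$ and $1/2\le p<1$, Kataoka [11] and van de Panne and Popp [15] showed that the constraint is the second-order cone inequality

$$\mu_1^Tx+\Phi^{-1}(p)\sqrt{x^TC_1x}\le b_1. \tag{1.2}$$

Thus the normal integral enters only through one constant. For $r\ge2$, conditions for the convexity of $M_p$ are known [17, 8]. Second-order cone approximations have been constructed for independent rows [6] and for two-sided constraints [13].

Prékopa, Yoda and Subasi call quasi-concave functions *uniformly quasi-concave* if no two of them rank a pair of points in strictly opposite orders. They introduced this property to ensure convexity, and characterized it as follows.

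**Theorem 1.1** ([18]). *Let $b_i>0$ and let $C_i$ be positive definite for all $i$. Then $h_1,\dots,h_r$ are uniformly quasi-concave on $E=\bigcap_i\{x\mid h_i(x)\ge1/2\}$ if and only if the $C_i$ are proportional and $\mu_1/b_1=\dots=\mu_r/b_r$.*

The property is not necessary for convexity. Independent nondegenerate rows give a convex $M_p$ whenever $p$ is close enough to 1 [8]. We ask whether it is necessary for the existence of an exact formula like (1.2), and we allow a wide class of formulas.

**Definition 1.1** (Representable sets). *A set is representable if it is a coordinate projection of*
$$\{z\in\mathbb R^m\mid(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})\in\mathcal S\},$$
*where $\mathcal S$ is a finite Boolean combination of polynomial inequalities with real coefficients.*

The definition covers all finite systems of linear, second-order cone, semidefinite, exponential cone and power cone constraints, with continuous or binary auxiliary variables. Convexity is not required.

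In Theorem 3.3 we show, for $n,r\ge2$, independent nondegenerate rows, $b>0$ and any single $p\in[1/2,1)$, that $M_p$ is representable exactly when the $h_i$ are uniformly quasi-concave. Otherwise no open piece of its boundary is representable. For nondegenerate dependent rows, the correlation matrix of $Tx$ must also be constant. Theorem 3.4 gives a necessary condition for singular distributions and $p>1/2$. It implies that the two-sided constraint of [13] has no exact formulation. We know of no earlier impossibility theorem of this kind for normal probabilistic constraints.

Both results follow from Theorem 3.2. Regard the nondegenerate multivariate normal distribution function as a function of its arguments and its correlations. That theorem shows that its graph over positive arguments contains no infinite representable set.

The closest earlier results are Liouville's theorem that $\Phi$ is not elementary and its extension by Jaoui and Kirby [9] to implicit definitions, which they place in a general Galois theory. The transcendence of a function does not decide the nature of its level sets, as (1.2) shows. Cancellations also occur: the trivariate orthant probability
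$$\tfrac18+\tfrac1{4\pi}(\arcsin R_{12}+\arcsin R_{13}+\arcsin R_{23})$$
is constant on the line $R_{12}=-R_{13}$, $R_{23}=0$. Our task is to exclude all cancellations at positive arguments.

Section 2 treats algebraic curves, using Plackett's identity [16] and Chen's iterated integrals [5]. Section 3 reduces the general case to that one. The reduction uses the differential forms of Ax [1] and the connection form as employed by Blázquez-Sanz, Casale, Freitag and Nagloo [2]. Its underlying principle, that exponentials account only for an abelian part of the Galois group, also appears in [9, Theorem B]. Section 4 applies the result to the portfolio model of [18].

## 2 Preliminary Results

Let $\Delta$ be a family of subsets of $\{1,\dots,r\}$ that contains the singletons and is closed under taking subsets. We write $Sj$ for $S\cup\{j\}$ when $j\notin S$. Let $\mathcal U$ be the open set of points $u=(t,R)$, with $t\in\mathbb R^r$ and $R=(R_{jk})_{\{j,k\}\in\Delta}$, for which all the correlation matrices $R_S$, $S\in\Delta$, are positive definite. Put
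$$q_S=-\tfrac12t_S^TR_S^{-1}t_S,\qquad q_\emptyset=0.$$

For $S\subseteq J\in\Delta$ and $Z\sim N(0,R_J)$ define
$$V_S^J=(2\pi)^{-|S|/2}e^{q_S}\,\mathbb P(Z_j\le t_j,\ j\in J\setminus S\mid Z_S=t_S),$$
and let $V_S^J=0$ if $S\not\subseteq J$. Then $V_\emptyset^J=\Phi(t_J;R_J)$ is a normal distribution function. If $\Delta$ is ordered by cardinality, the matrix $\mathbf V=(V_S^J)$, with rows $S$ and columns $J$, is upper triangular and invertible.

Under the condition $Z_S=t_S$, let $t_{j|S}$ be the standardized value of $t_j$, and let $\rho_{jk|S}$ be the correlation of $Z_j$ and $Z_k$. Put $\theta_{jk|S}=\arcsin\rho_{jk|S}$. We have
$$q_{Sj}=q_S-\tfrac12t_{j|S}^2,\qquad d\theta_{jk|S}=-\mathrm i\,\frac{d\psi}{\psi},\quad \psi=\sqrt{1-\rho_{jk|S}^2}+\mathrm i\rho_{jk|S}. \tag{2.1}$$
The functions $q_S$, $t_{j|S}$, $\rho_{jk|S}$ and $(1-\rho_{jk|S}^2)^{\pm1/2}$ are polynomials in $t$, $R$ and the $(\det R_J)^{\pm1/2}$, $J\in\Delta$.

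Let $N$ be the strictly upper triangular matrix of 1-forms, indexed by $\Delta$, with entries
$$N_{S,Sj}=dt_{j|S},\qquad N_{S,Sjk}=d\theta_{jk|S},$$
and zeros elsewhere. Put $B=\operatorname{diag}(dq_S)+N$. The next lemma restates Plackett's identity. See [12] for related differential systems.

**Lemma 2.1.** *We have $d\mathbf V=B\mathbf V$ and $dB=B\wedge B$.*

*Proof.* Fix $J$ and denote the conditional probability in $V_S^J$ by $P_S$. It is a normal distribution function with arguments $t_{j|S}$ and correlations $\rho_{jk|S}$. Differentiating in the arguments, and using [16] for the correlations, we get
$$dP_S=\sum_j\frac{e^{q_{Sj}-q_S}}{\sqrt{2\pi}}P_{Sj}\,dt_{j|S}+\sum_{j<k}\frac{e^{q_{Sjk}-q_S}}{2\pi}P_{Sjk}\,d\theta_{jk|S},$$
where $j,k\in J\setminus S$. This gives the first equation. The second follows from $B=(d\mathbf V)\mathbf V^{-1}$. □

Let $\mathbb K$ be the field of meromorphic germs at $0\in\mathbb C$ that are algebraic over $\mathbb C(\tau)$. Any finitely many of them are meromorphic functions on a common compact Riemann surface, and poles will refer to such a surface.

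For the rest of this section, fix an *algebraic arc*: a holomorphic germ $u(\tau)$ with coordinates in $\mathbb K$ and $u(0)\in\mathcal U$. All functions and forms are restricted to it by analytic continuation.

Put $\lambda_S=q_S-q_S(0)$, and let $\Lambda$ be the additive group generated by the $\lambda_S$. Every nonzero $\alpha\in\Lambda$ is nonconstant, so it has a pole. Define the ring
$$\mathcal A=\sum_{\alpha\in\Lambda}\mathbb Ke^\alpha .$$

Let $N_\alpha$ be obtained from $N$ by keeping only the entries $(S,J)$ with $\lambda_J-\lambda_S=\alpha$. For each $\alpha$, choose a basis of the $\mathbb C$-span of the entries of $e^\alpha N_\alpha$. List all these forms as $\omega_1,\dots,\omega_l$, where $\omega_a$ belongs to the exponent $\alpha_a$. Then
$$e^\alpha N_\alpha=\sum_{a:\,\alpha_a=\alpha}\omega_aX_a, \tag{2.2}$$
where $X_a$ is a constant matrix supported on the nonzero entries of $N_{\alpha_a}$.

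For words $w$ in the letters $1,\dots,l$, define $I_\emptyset=1$ and $I_{aw}=\int_0^\tau\omega_aI_w$.

**Lemma 2.2.** *The functions $e^\alpha$, $\alpha\in\Lambda$, are linearly independent over $\mathbb K$. The functions $I_w$ are linearly independent over $\mathcal A$.*

*Proof.* If $0\ne f\in\mathbb K$ and $\alpha\ne0$, then $df+f\,d\alpha\ne0$. Indeed, $df/f$ has only simple poles, while $d\alpha$ has a multiple pole.

Let $\mathcal J\ne\mathcal A$ be an ideal, possibly zero, that is closed under differentiation. Suppose that it contains a sum $\sum f_\alpha e^\alpha$ whose coefficients are not all zero, and take a shortest one. Its terms are units, so there are at least two, and we may assume that one of them is 1. Differentiation removes this term and no other, which is a contradiction. Hence the $e^\alpha$ are independent, and every nonzero ideal closed under differentiation contains 1.

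Next we claim that
$$\text{no nontrivial constant combination of the }\omega_a\text{ equals }dg\text{ with }g\in\mathcal A. \tag{2.3}$$
Comparing the coefficients of $e^\alpha$, we have to show the following: if $df+f\,d\alpha=\nu$, where $f\in\mathbb K$ and $\nu$ is a constant combination of entries of $N_\alpha$, then $\nu=0$. By (2.1), each such entry either has only simple poles or equals $d\ell$ with $\ell^2+2\alpha$ constant.

At a point where $\alpha$ is regular, $\nu$ has at most a simple pole, so $f$ is regular there. At a pole of $\alpha$ of order $m$, the form $\nu$ has a pole of order at most $m/2+1$. Unless $f$ vanishes there, $f\,(df/f+d\alpha)$ has a pole of order at least $m+1$. Thus $f$ has no poles and vanishes at every pole of $\alpha$. It is therefore constant, and it is zero if $\alpha\neq0$. In either case $\nu=0$, which proves (2.3).

The rest is the standard argument for iterated integrals; see [5, 7]. Order the words by length and then lexicographically. Suppose that nontrivial relations $\sum f_wI_w=0$ over $\mathcal A$ exist, and let $w_0$ be the least possible leading word. It is not empty. Differentiating a relation gives a relation with coefficients
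$$f_w'+\sum_af_{aw}\,\omega_a/d\tau .$$
Hence the coefficients of $I_{w_0}$ in relations supported on words $\le w_0$ form a nonzero ideal closed under differentiation. We may therefore take $f_{w_0}=1$.

By minimality, all coefficients of the differentiated relation then vanish. So the $f_w$ with $|w|=|w_0|$ are constants. Writing $w_0=a_0w_1$, we also obtain $df_{w_1}=-\sum_af_{aw_1}\omega_a$, which contradicts (2.3). □

We need two theorems of Chevalley; see [3, Theorem 5.1 and Corollary 7.9].

**Theorem 2.1.** *(a) For every algebraic subgroup $G$ of $GL_m(\mathbb C)$ there are a rational representation $\varphi$ of $GL_m(\mathbb C)$ and a vector $y_0\ne0$ such that $G$ and $\operatorname{Lie}G$ are the stabilizers of the line $\mathbb Cy_0$ under $\varphi$ and its differential $\dot\varphi$, respectively.*

*(b) For every complex Lie algebra $\mathfrak g\subseteq\mathfrak{gl}_m(\mathbb C)$ there is an algebraic subgroup $G$ with $\mathfrak g\subseteq\operatorname{Lie}G$ and $[\operatorname{Lie}G,\operatorname{Lie}G]=[\mathfrak g,\mathfrak g]$.*

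**Lemma 2.3.** *Let $Y$ solve $dY=BY$, $Y(0)=I$, along the arc. Let $F$ be a holomorphic matrix germ with entries in $\mathbb K$ and $F(0)=I$. If $F^{-1}Y$ takes its values in an algebraic group $G$, then each $N_\alpha$ with $\alpha\ne0$ takes its values in $[\operatorname{Lie}G,\operatorname{Lie}G]$.*

*Proof.* Write $Y=HU$ with $H=\operatorname{diag}(e^{\lambda_S})$. By (2.2), $dU=(\sum_a\omega_aX_a)U$. Take $\varphi$ and $y_0$ from Theorem 2.1(a). Then
$$\varphi(U)=\sum_wI_w\,\dot\varphi_w,\qquad \dot\varphi_{a_1\dots a_k}=\dot\varphi(X_{a_1})\cdots\dot\varphi(X_{a_k}).$$
The sum is finite because the image of the unitriangular group is unipotent.

By assumption, $\varphi(U)y_0$ is parallel to $y=\varphi(H^{-1}F)y_0$. This vector has entries in $\mathcal A$, and $y(0)=y_0$. Lemma 2.2 gives
$$(\dot\varphi_wy_0)\wedge y=0\quad\text{for every }w.$$
Taking $w=a$ and $\tau=0$, we find that $X_a\in\operatorname{Lie}G$.

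Taking $w=\emptyset$, we find that $\varphi(H)y_0\wedge\varphi(F)y_0=0$. Write $\varphi(H)y_0=\sum_\alpha e^\alpha y^{(\alpha)}$ with constant vectors $y^{(\alpha)}$. Lemma 2.2 gives $y^{(\alpha)}\wedge\varphi(F)y_0=0$. Setting $\tau=0$ shows that $y^{(\alpha)}\in\mathbb Cy_0$. Hence $H(\tau)\in G$, and so $\operatorname{diag}(\lambda_S'(\tau))\in\operatorname{Lie}G$. Finally,
$$[\operatorname{diag}(\lambda_S'(\tau)),X_a]=-\alpha_a'(\tau)X_a .$$
Thus $X_a\in[\operatorname{Lie}G,\operatorname{Lie}G]$ whenever $\alpha_a\ne0$, and (2.2) completes the proof. □

Positivity enters through the next lemma.

**Lemma 2.4.** *Suppose that $t_j(0)>0$ for all $j$. Let $v\in\mathbb R^\Delta$ satisfy $v_j>0$ for all $j$ and $(N_\alpha v)_\emptyset=0$ for all $\alpha\ne0$. Then $t$ is constant on the arc. If also $v_{jk}>0$ for all pairs in $\Delta$, then $R$ is constant on the arc.*

*Proof.* The assumption reads
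$$\sum_{j:\,\lambda_j=\alpha}v_j\,dt_j+\sum_{j<k:\,\lambda_{jk}=\alpha}v_{jk}\,d\theta_{jk}=0,\qquad\alpha\ne0. \tag{2.4}$$
The second sum has only simple poles. The first is the differential of a meromorphic function, so it is either zero or has a multiple pole. Hence it is zero. Since $dt_j=-d\alpha/t_j$ in that sum, we get $\sum_{\lambda_j=\alpha}v_j/t_j=0$. All terms are positive at $\tau=0$, so the sum is empty. Thus every $\lambda_j$ vanishes, and $t$ is constant.

For the second assertion, suppose that some $\rho=R_{jk}$ is not constant. The rational function
$$-2q_{jk}=\frac{t_j^2-2\rho t_jt_k+t_k^2}{1-\rho^2}$$
of $\rho$ has a pole at $-1$, so $\alpha:=\lambda_{jk}\ne0$. Let $\Gamma$ be the set of all ordered pairs $(j,k)$ with $\lambda_{jk}=\alpha$, and put $\zeta=-2\alpha$. For $(j,k)\in\Gamma$,
$$t_{k|j}=\frac{t_k-R_{jk}t_j}{\sqrt{1-R_{jk}^2}},\qquad t_{k|j}^2=\zeta+\delta_{jk},$$
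where $\delta_{jk}$ is a constant. For positive $t_j,t_k$ we have the identity
$$\frac\pi2-\theta_{jk}=\arctan\frac{t_{k|j}}{t_j}+\arctan\frac{t_{j|k}}{t_k}.$$
It splits the angle between the normals of two lines in the plane at the direction of their common point. Differentiating it and substituting in (2.4), we obtain
$$\sum_{(j,k)\in\Gamma}\frac{v_{jk}\,t_j}{(\zeta+\delta_{jk}+t_j^2)\,t_{k|j}}=0. \tag{2.5}$$

Choose $(j_0,k_0)\in\Gamma$ with $t_{j_0}$ minimal. Square roots of $\zeta+\delta$ for distinct $\delta$ are linearly independent over $\mathbb C(\zeta)$. Hence the terms of (2.5) with $\delta_{jk}=\delta_{j_0k_0}$ sum to zero. In these terms $t_{k|j}=\varepsilon_{jk}t_{k_0|j_0}$ with $\varepsilon_{jk}=\pm1$.

By uniqueness of partial fractions, $\sum\varepsilon_{jk}v_{jk}=0$, where the sum runs over those of these pairs that also have $t_j=t_{j_0}$. For such a pair $t_k\ge t_j$, because $\Gamma$ is symmetric. Therefore $t_{k|j}(0)>0$ and $\varepsilon_{jk}=1$. This contradicts $v_{jk}>0$. □

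## 3 The Main Result

We use the following facts about the real exponential field.

**Theorem 3.1** (Wilkie [19]; Jones and Wilkie [10]). *(a) The representable sets are exactly the sets definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$. In particular, the class is closed under Boolean operations, boundaries and images under semialgebraic maps. An infinite representable subset of $\mathbb R$ contains an interval.*

*(b) A map from an interval to $\mathbb R^l$ with representable graph has the following form on some open subinterval. Its coordinates are among analytic functions $z_1(s),\dots,z_m(s)$ that satisfy*
$$f_i(s,z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})=0,\qquad i=1,\dots,m. \tag{3.1}$$
*Here the $f_i$ are real polynomials, and the Jacobian of the system with respect to $z$ is nonsingular along the solution.*

**Theorem 3.2.** *Let $\Psi(u)=\sum_{J\in\Delta}c_J\Phi(t_J;R_J)$ with real constants $c_J$. Let $W\subseteq\mathcal U$ be such that $\{(u,\Psi(u))\mid u\in W\}$ is representable. Suppose that $t_j>0$ and $\partial\Psi/\partial t_j>0$ on $W$ for all $j$. Then $t$ takes only finitely many values on $W$. If also $\partial\Psi/\partial R_{jk}>0$ on $W$ for all pairs in $\Delta$, then $W$ is finite.*

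*In particular, every representable subset of*
$$\{(t,R,\Phi(t;R))\mid t>0,\ R\text{ a positive definite correlation matrix}\}$$
*is finite.*

*Proof.* The last statement follows from the others, since by Lemma 2.1 all first partial derivatives of $\Phi(t;R)$ are positive.

Suppose that some $t_j$, or in the second case some coordinate of $u$, takes infinitely many values on $W$. By Theorem 3.1(a) and definable choice [4, Chapter 6], there is a representable curve $u(s)$ in $W$ on which this coordinate equals $s$. By Theorem 3.1(b), we may assume that the coordinates of $u(s)$ and the function $\Psi(u(s))$ are among the $z_i(s)$ in (3.1).

*Step 1: an algebraic variety containing the curve.* Put $y_i=e^{z_i}$, and consider the fields of meromorphic functions of $s$
$$K=\mathbb C\big(s,z,y,(\sqrt{\det R_S})_{S\in\Delta}\big),\qquad L=K\big(\text{entries of }\mathbf V(u(s))\big).$$
By (3.1) and Lemma 2.1, both are closed under $D=d/ds$.

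Let $\mathcal X$ be the complex Zariski closure of the curve traced by the listed generators of $L$. It is irreducible, with function field $L$. Since the curve is Zariski dense, some real parameter $s_0$ gives a smooth point $o$ of $\mathcal X$. Put
$$F=\mathbf V(u(s))\,\mathbf V(u(s_0))^{-1},\qquad v=\mathbf V(u(s_0))\,c .$$
Then $(Fv)_\emptyset=\Psi(u(s))\in K$. By Lemma 2.1, $v_j=\partial\Psi/\partial t_j$ and $v_{jk}=\partial\Psi/\partial\theta_{jk}$ at $u(s_0)$.

From now on we regard the elements of $L$ as rational functions on $\mathcal X$. Then $F(o)=I$. The matrix $B$ becomes a matrix of rational 1-forms, regular at $o$, with $dB=B\wedge B$. Define
$$\eta_i=\frac{dy_i}{y_i}-dz_i,\qquad\Theta=F^{-1}(dF-BF).$$
These forms need not vanish on $\mathcal X$. They are regular at $o$ and satisfy
$$\eta_i(D)=0,\quad\Theta(D)=0,\quad d\eta_i=0,\quad d\Theta=-\Theta\wedge\Theta. \tag{3.2}$$

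*Step 2: a Lie algebra.* Let $\xi$ be a derivation of $L$ over $\mathbb C$. Applying $\xi$ to (3.1) and using the nonsingular Jacobian, we see that
$$\xi s=0\ \text{ and }\ \eta_i(\xi)=0\text{ for all }i\quad\Longrightarrow\quad\xi|_K=0. \tag{3.3}$$
If in addition $\Theta(\xi)=0$, then $\xi F=0$, and so $\xi=0$. Hence $ds$, the $\eta_i$ and the entries of $\Theta$ span the rational 1-forms over $L$.

Let $\beta_1,\dots,\beta_\kappa$ be a basis of the $\mathbb C$-span of the $\eta_i$ and the entries of $\Theta$. By (3.2) and Cartan's formula, their Lie derivatives along $D$ vanish. They are linearly independent over $L$. Otherwise, take a shortest relation $\sum g_i\beta_i=0$ with one coefficient equal to 1. Its Lie derivative is a shorter relation, so every $Dg_i$ is zero. Then every $g_i$ lies in $\mathbb C$, a contradiction.

Since $ds(D)=1$ and $\beta_i(D)=0$, the forms $ds,\beta_1,\dots,\beta_\kappa$ are a basis. Let $D,\xi_1,\dots,\xi_\kappa$ be the dual basis. The space $\mathfrak h=\sum_i\mathbb C\xi_i$ consists of the derivations $\xi$ with $\xi s=0$ for which $\Theta(\xi)$ and all $\eta_i(\xi)$ are constant. For $\xi,\xi'\in\mathfrak h$, (3.2) gives
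$$[\xi,\xi']s=0,\qquad\eta_i([\xi,\xi'])=0,\qquad\Theta([\xi,\xi'])=[\Theta(\xi),\Theta(\xi')].$$
Thus $\mathfrak g=\Theta(\mathfrak h)$ is a Lie algebra of constant matrices, and $\Theta=\sum_i\beta_i\Theta(\xi_i)$ takes its values in $\mathfrak g$.

By (3.3), $[\xi,\xi']$ vanishes on $K$. Hence $[\xi,\xi']F=F\,[\Theta(\xi),\Theta(\xi')]$. Applying $[\xi,\xi']$ to $(Fv)_\emptyset\in K$ and evaluating at $o$, we obtain
$$(Xv)_\emptyset=0\quad\text{for all }X\in[\mathfrak g,\mathfrak g]. \tag{3.4}$$

*Step 3: algebraic arcs.* Some of the ambient coordinates form a holomorphic chart of $\mathcal X$ at $o$. Each complex line through $o$ in this chart is a smooth germ of an algebraic curve. Along it, $u$ is an algebraic arc and $F$ has entries in $\mathbb K$.

Let $Y$ be as in Lemma 2.3 for this arc. Then
$$d(F^{-1}Y)=-\Theta\,F^{-1}Y,\qquad (F^{-1}Y)(0)=I.$$
So $F^{-1}Y$ stays in the group $G$ that Theorem 2.1(b) associates with $\mathfrak g$. By Lemma 2.3 and (3.4), $(N_\alpha v)_\emptyset=0$ for all $\alpha\ne0$. By Lemma 2.4, $t$ is constant on the line, and in the second case so is $R$.

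These lines fill a neighborhood of $o$. Hence the coordinate chosen at the start is constant near $o$. But it equals $s$ on the original curve, which is a contradiction. □

We now return to (1.1). The assumption on $Tx$ below holds, for example, if the rows are independent and all $C_i$ are positive definite.

**Theorem 3.3.** *Let $n,r\ge2$, let $b>0$ be constant, and let $1/2\le p<1$. Suppose that $Tx$ has a nonsingular covariance matrix for every $x\ne0$. The following are equivalent.*

1. *$M_p$ is representable.*
2. *Some nonempty relatively open subset of the boundary $\partial M_p$ is representable.*
3. *The functions $h_1,\dots,h_r$ are uniformly quasi-concave on $E$, and the correlation matrix of $Tx$ is the same for all $x\ne0$.*
4. *$M_p=\{x\mid\mu_1^Tx+c\sqrt{x^TC_1x}\le b_1\}$ for some $c>0$.*

*For independent rows, condition 3 is uniform quasi-concavity alone.*

*Proof.* For $x\ne0$ put $\sigma_i(x)=\sqrt{x^TC_ix}$ and $t_i(x)=(b_i-\mu_i^Tx)/\sigma_i(x)$. Let $R(x)$ be the correlation matrix of $Tx$. Then $h(x)=\Phi(t(x);R(x))$. The function $h$ is continuous on $\mathbb R^n$, with $h(0)=1$.

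The matrix $R$ is constant on rays, and $x^T\nabla t_i=-b_i/\sigma_i<0$. Hence $x^T\nabla h(x)<0$. It follows that $\partial M_p=\{x\mid h(x)=p\}$ and that this hypersurface is transversal to the rays. It is nonempty. Indeed, for $x\ne0$ the limits of $h(\gamma x)$ as $\gamma\to\pm\infty$ are $\mathbb P(Tx\le0)$ and $\mathbb P(Tx\ge0)$, whose sum is less than 1.

The implication $1\Rightarrow2$ now follows from Theorem 3.1(a), and $4\Rightarrow1$ is immediate.

$2\Rightarrow3$. On $\partial M_p$ we have $\Phi(t_i)>h\ge1/2$, so $t_i>0$. Apply Theorem 3.2 to the image of the given subset under $x\mapsto(t(x),R(x),p)$. The image is finite. By continuity there is a nonempty relatively open subset of $\partial M_p$ on which $R$ is constant and each $t_i$ equals a constant $c_i>0$.

The rays through this subset fill an open cone. On that cone $R$ is constant, and the positively homogeneous functions
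$$g_i(x)=\frac{\mu_i^Tx+c_i\sigma_i(x)}{b_i},\qquad i=1,\dots,r,$$
coincide, because they all equal 1 on the subset. By analyticity, both statements hold on the connected set $\mathbb R^n\setminus\{0\}$. Comparing the odd parts of the $g_i$ shows that the vectors $\mu_i/b_i$ are equal. Comparing the even parts shows that the matrices $c_i^2C_i/b_i^2$ are equal. Theorem 1.1 now gives condition 3.

$3\Rightarrow4$. Theorem 1.1 concerns only the marginal distributions of the rows. It gives $t_i(x)=\gamma_it_1(x)$ with constants $\gamma_i>0$. Hence $h(x)=g(t_1(x))$, where
$$g(\tau)=\Phi(\gamma_1\tau,\dots,\gamma_r\tau;R).$$
This function is continuous and strictly increasing, with $g(0)<1/2$ and $g(\infty)=1$. Take $c=g^{-1}(p)$. □

Some restriction on $p$ is needed. If the rows are independent and $\mu_i/b_i=\mu$ for all $i$, then $M_{2^{-r}}=\{x\mid\mu^Tx\le1\}$ for arbitrary positive definite $C_i$.

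The next theorem allows singular distributions and random right-hand sides.

**Theorem 3.4.** *Let $(T,b)$ have any joint normal distribution, and let $1/2<p<1$. Let $O$ be the set of $x$ for which every $T_ix-b_i$ has positive variance. If $M_p$ is representable, then $\min_ih_i$ takes only finitely many values on $\partial M_p\cap O$.*

*Proof.* For $x\in O$, let $t_j$ be the mean of $b_j-T_jx$ divided by its standard deviation, and let $R$ be the correlation matrix of $Tx-b$. Both are semialgebraic in $x$. The function $h$ is continuous on $O$, so on $\partial M_p\cap O$ we have $h=p$ and $t>0$.

Fix such an $x$, and write $R_{jk}=n_j^Tn_k$ with unit vectors $n_j\in\mathbb R^r$. Then $h(x)$ is the standard normal measure of the polyhedron
$$\Pi=\{y\mid n_j^Ty\le t_j\text{ for all }j\}.$$
Keep a set $A$ of indices, one for each facet. Then $\min_{j\in A}t_j=\min_jt_j$, because both equal the distance from the origin to $\partial\Pi$.

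Following Naiman and Wynn [14], replace $t_j$ by $t_j^\varepsilon=t_j+\varepsilon^j$ for $j\in A$, and call the resulting polyhedron $\Pi^\varepsilon$. For small $\varepsilon>0$, bounding hyperplanes with a common point have linearly independent normals. Let $\Delta$ consist of the sets $S\subseteq A$ whose hyperplanes have a common point in $\Pi^\varepsilon$. By semialgebraicity, this family is the same for all small $\varepsilon$. It contains the singletons, and $R_S$ is positive definite for $S\in\Delta$.

The inclusion–exclusion identity of [14] states that the measure of $\Pi^\varepsilon$ is
$$\sum_{S\in\Delta}(-1)^{|S|}\,\mathbb P(Z_j>t_j^\varepsilon,\ j\in S),\qquad Z\sim N(0,R).$$
This expression equals $\Psi(t^\varepsilon,R)$ for a function $\Psi$ of the form in Theorem 3.2, with coefficients depending only on $\Delta$.

For fixed $\varepsilon$, sufficiently small changes of $t^\varepsilon$ preserve $\Delta$. Members persist because the active normals are independent. Nonmembers persist because infeasibility of a linear system is an open condition on its right-hand side. Hence $\partial\Psi/\partial t_j$ at $t^\varepsilon$ is the Gaussian surface measure of the $j$-th facet of $\Pi^\varepsilon$. This stays bounded away from zero as $\varepsilon\to0$. In the limit,
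$$\Psi(t,R)=p,\qquad\partial\Psi/\partial t_j>0\quad(j\in A).$$

There are finitely many pairs $(A,\Delta)$, and each arises on a semialgebraic set of points $x$. Applying Theorem 3.2 to the image of each corresponding part of $\partial M_p\cap O$ shows that $\min_jt_j$ takes finitely many values. □

For example, the convex set $\{(x,y)\mid\Phi(y)-\Phi(x)\ge p\}$ studied in [13] is not representable for any $p\in(1/2,1)$. Along its boundary, $\min(\Phi(y),\Phi(-x))$ takes every value in $(p,(1+p)/2]$.

## 4 Application in Portfolio Optimization

Consider $n\ge2$ assets held over $r\ge2$ periods. The loss vectors $T_1,\dots,T_r$ are independent and normal, with means $\mu_k$ and positive definite covariance matrices $C_k$. Given weights $a_k>0$ and $1/2\le p<1$, consider the following version of the model in [18], with no trend assumed for the means or covariances:

$$\begin{aligned}&\text{minimize}&&\beta\\&\text{subject to}&&\mathbb P(T_kx\le a_k\beta,\ k=1,\dots,r)\ge p,\\&&&\textstyle\sum_jx_j=1,\quad x\ge0,\quad\beta>0.\end{aligned} \tag{4.1}$$

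**Corollary 4.1.** *Suppose that the probabilistic constraint is active at some feasible point with $x>0$. Then the feasible set of (4.1) is representable if and only if the $C_k$ are proportional and $\mu_1/a_1=\dots=\mu_r/a_r$. In that case the constraint is equivalent to a one-period constraint of Kataoka's type.*

*Proof.* Take $b=(a_1,\dots,a_r)^T$. The map $(x,\beta)\mapsto x/\beta$ sends the feasible set onto $(M_p\cap\mathbb R_+^n)\setminus\{0\}$. If this set is representable, so is the part of $\partial M_p$ in the open positive orthant, which is nonempty by assumption. Theorems 3.3 and 1.1 give the stated conditions.

Conversely, under these conditions Theorem 3.3 turns the constraint into
$$\mu_1^Tx+c\sqrt{x^TC_1x}\le a_1\beta.\qquad\square$$

In [18] it is assumed that $a_k=\alpha^{k-1}$, $\mu_k=\alpha^{k-1}\mu$ and $C_k=\alpha^{2(k-1)}C$. Then all factors of the joint probability coincide, and $c=\Phi^{-1}(p^{1/r})$.

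**Numerical Example.** Take $n=r=2$, $p=0.99$, $a_1=a_2=1$, zero means, $C_1=I$ and $C_2=\operatorname{diag}(1,1+\delta)$. For $\delta=0$ the constraint is
$$c\sqrt{x_1^2+x_2^2}\le\beta,\qquad c=\Phi^{-1}(\sqrt{0.99})\approx2.575.$$
For every $\delta>0$ the feasible set is still convex, because $\sigma\mapsto\Phi(1/\sigma)$ is concave and decreasing for $0<\sigma\le1/\sqrt2$, and $p>\Phi(\sqrt2)$. By Corollary 4.1, however, it has no exact second-order cone, semidefinite or exponential cone formulation of any finite size.
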